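\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\w}{\bm{w}}
\newcommand{\tg}{\tilde{\bm{g}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}

\title{The Limits of Weighted Sharpness:\\ Divergence under Decoupling and the Exact Regret Floor of WSAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Sharpness-Aware Minimization (WSAM) gives the sharpness a tunable weight $\gamma$ and applies its gradient outside the base optimizer. Its convergence guarantees assume SGD and a vanishing radius. We show how far these two assumptions can be relaxed. With Adam as the base optimizer ($\beta_2\ge1/2$, a small stabilizer, small steps, one example per step), WSAM drives the logistic loss on two linearly separable examples to infinity with high probability. Under decaying steps, Adam and the coupled variant of WSAM drive the same loss to zero. Divergence also occurs for every fixed preconditioner that is not a multiple of the identity. For SGD with momentum $\beta$, smooth convex losses, and bounded gradients and iterates, we compute the worst-case limiting average regret exactly. It is quadratic in the radius for $0<\gamma\le1/(2-\beta)$ and linear above this weight.
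\end{abstract}

\section{Introduction}
Flat minima of the training loss $L$ are widely associated with good generalization, and Sharpness-Aware Minimization (SAM) \cite{sam} is a standard way to look for them. It minimizes $L+\tilde L$, where
\[
\tilde L(\w):=\max_{\|\bm\delta\|\le\rho}L(\w+\bm\delta)-L(\w)
\]
is the sharpness at radius $\rho$. Yue et al.\ \cite{wsam} proposed WSAM, which targets $L+\lambda\tilde L$ with $\lambda=\gamma/(1-\gamma)$. WSAM departs from SAM in two ways. The weight $\lambda$ may exceed one, and the gradient of the sharpness term is \emph{decoupled}: it bypasses the momentum and the preconditioner of the base optimizer.

The framework of \cite{wsam} admits \textsc{Sgd}, \textsc{SgdM} and \textsc{Adam} as base optimizers, while its analysis covers \textsc{Sgd}. For convex $\eta$-smooth losses, bounded gradients, and iterates within distance $D$ of the optimum, the regret bound is $O(\sqrt T+\lambda\eta D\sum_t\rho_t)$. This gives convergence when the radii $\rho_t$ vanish. The case of a constant radius is posed there as an open problem.

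In this paper, we ask whether the guarantee extends to the other base optimizers, and whether its radius term can be reduced. Our results are as follows.
\begin{itemize}[leftmargin=12pt]
\item \textbf{WSAM with \textsc{Adam} can diverge on logistic regression.} Let one example be sampled per step, $\beta_2\ge1/2$ and $\epsilon\le10^{-3}/\lambda$. For every $\gamma\in(0,1)$ and $\rho>0$ we give two separable examples in the plane on which WSAM, started at zero with small steps, has $L(\w_T)=\Omega(\sum_{t<T}\alpha_t)$ with high probability (Theorem~\ref{th:adam}). Under decaying steps, \textsc{Adam}, Coupled-WSAM with \textsc{Adam}, and WSAM with \textsc{SgdM} all drive this loss to zero (Theorem~\ref{th:fit}). For two examples in the unit ball, with $\rho\le1$, $\lambda\rho\le1$ and $\epsilon\le10^{-4}$, the margin needed to rule out divergence is $\Theta(\lambda\rho)$ (Theorem~\ref{th:margin}).
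\item \textbf{Among fixed preconditioners, only scalar ones are safe.} With one example per step and decaying steps, WSAM drives the logistic loss to zero on all separable data if and only if the preconditioner is a multiple of the identity (Theorem~\ref{th:fixed}).
\item \textbf{With \textsc{SgdM}, the regret floor changes order at a critical weight.} Let $\beta$ be the momentum, $\kappa=(1-\beta)\lambda$ and $\rho\le D$. Under the assumptions of the regret bound above, the supremum of the limiting average regret is exactly
\begin{equation}\label{eq:floor}
\cE(\rho):=\begin{cases}\dfrac{\kappa}{2-\kappa}\cdot\dfrac{\eta\rho^2}{2},&\kappa\le1,\\[2ex]
\dfrac{\eta\rho^2}{2}+(\kappa-1)\eta D\rho,&\kappa>1\end{cases}
\end{equation}
(Theorem~\ref{th:regret}). For \textsc{Sgd}, the term $\sum_t\rho_t$ of \cite{wsam} improves to $\sum_t\rho_t^2$ when $\gamma\le1/2$, and its order cannot be improved when $\gamma>1/2$.
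\end{itemize}

\section{Related Work}
Si and Yun \cite{siyun} showed that SAM with a constant radius has unavoidable error terms of order $\rho^2$ in several settings. They also gave a stochastic example with an arbitrarily large optimality gap, in which only the mean loss is required to be convex. In our examples every sampled loss is convex. Schliserman et al.\ \cite{sco} proved an $O(1/T+\rho^2)$ bound for full-batch SAM on smooth convex realizable losses, so the order $\rho^2$ at the SAM weight was known in that setting. Further convergence results and stationarity floors appear in \cite{khanh,oik,adly}, and Dai et al.\ \cite{dai} showed that unnormalized SAM can diverge at large step sizes. These works do not treat a decoupled sharpness term or a weight above that of SAM. To our knowledge, the bound of \cite{wsam} was the best available regret bound for WSAM. The coupled mixture of the two gradients was used earlier by Zhao et al.\ \cite{gnp}, and decoupling originates in AdamW \cite{adamw}.

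\textsc{Adam} can itself fail on convex problems \cite{reddi,heilman}, although choosing $\beta_2$ close to one after the problem is fixed restores convergence to a neighborhood of the critical points \cite{zhang}. The failure studied here is different: \textsc{Adam} converges on our data, and the data do not depend on $\beta_1$ or $\beta_2$. We use the Adam vector field of Dereich and Jentzen \cite{dj}. Our Lemma~\ref{lem:adam} is a quantitative two-point form of the principle that symmetric noise does not bias this field \cite{symmetry}. Lemma~\ref{lem:avg} follows the Poisson equation method of stochastic approximation \cite{bmp}. We prove both in the form we need.

\section{Preliminary}
\subsection{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. Squares, roots and quotients of vectors are taken entrywise. We write $\sigma(s)=1/(1+e^{-s})$ and $\logit=\sigma^{-1}$, and we often use $\sigma'\le1/4$ and $\sigma(s+r)\le e^r\sigma(s)$ for $r\ge0$. The step sizes are $\alpha_t=\alpha t^{-\nu}$ with $\nu\in[0,1]$.

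In the \emph{stochastic setting}, $L=\frac1m\sum_{i=1}^mf_i$ and the loss at step $t$ is $\ell_t=f_{i_t}$, where the $i_t$ are independent and uniform on $\{1,\dots,m\}$. For logistic regression on examples $(\bm x_i,y_i)\in\R^n\times\{\pm1\}$,
\[
f_i(\w)=\log(1+e^{-s_i}),\qquad s_i=y_i\langle\bm x_i,\w\rangle,\qquad p_i=\sigma(-s_i).
\]
The margin is $\mu=\max_{\|\bm u\|=1}\min_iy_i\langle\bm x_i,\bm u\rangle$, and the data are separable if $\mu>0$. We name two opposite behaviors of a method.
\begin{itemize}[leftmargin=12pt]
\item It \emph{fits} the data if $L(\w_t)\to0$ almost surely for every $\w_1$, $\alpha>0$ and $\nu\in(0,1]$.
\item It \emph{diverges from $\w_1$ at speed $c_0>0$} if there are $c,C>0$ such that, for all $\alpha\le c$ and $\nu\in[0,1]$, with probability at least $1-2e^{-c/\alpha}$,
\[
L(\w_T)\ge c_0\sum_{t<T}\alpha_t-C\quad\text{for all }T.
\]
The constants may depend on the data, the initial point and the other hyperparameters.
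\end{itemize}

\subsection{Weighted Sharpness-Aware Minimization}
A base optimizer is a map $\A$ from gradients $\bm z_0,\bm z_1,\dots$, listed newest first, to a direction. We consider
\[
\textsc{SgdM}:\ \A(\bm z)=B^{-1}\sum_{j\ge0}\beta^j\bm z_j,\qquad
\textsc{Adam}:\ \A(\bm z)=\frac{(1-\beta_1)\sum_{j\ge0}\beta_1^j\bm z_j}{\sqrt{(1-\beta_2)\sum_{j\ge0}\beta_2^j\bm z_j^2}+\epsilon},
\]
where $\beta,\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, and $B$ is a fixed symmetric positive definite matrix. Ordinary \textsc{SgdM} has $B=\mathbb I$, and \textsc{Sgd} also has $\beta=0$. A finite history is extended by zeros for \textsc{SgdM}. For \textsc{Adam} it is extended periodically, which reproduces the usual bias correction exactly. Let
\[
\tg_t=\nabla\ell_t(\w_t),\qquad \bm\delta_t=\frac{\rho_t\tg_t}{\|\tg_t\|+\epsilon},\qquad \bm d_t=\nabla\ell_t(\w_t+\bm\delta_t)-\tg_t .
\]
Algorithms 2 and 4 of \cite{wsam} are $\w_{t+1}=\w_t-\alpha_t\bm v_t$, with
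\begin{align*}
\text{WSAM:}\quad&\bm v_t=\A(\tg_t,\dots,\tg_1)+\lambda\bm d_t,\\
\text{Coupled-WSAM:}\quad&\bm v_t=\A(\tg_t+\lambda\bm d_t,\dots,\tg_1+\lambda\bm d_1).
\end{align*}
Coupled-WSAM is the base optimizer at $\gamma=0$ and SAM at $\gamma=1/2$. We take $\rho_t=\rho$ except in Section~\ref{sec:regret}.

In logistic regression, example $i$ gives $\tg=-p_iy_i\bm x_i$ and $\bm d=-q_iy_i\bm x_i$, where
\begin{equation}\label{eq:q}
q_i=\sigma(r_i-s_i)-\sigma(-s_i),\qquad r_i=\frac{\rho p_i\|\bm x_i\|^2}{p_i\|\bm x_i\|+\epsilon}\le\rho\|\bm x_i\|.
\end{equation}
Thus $q_i$ is a function of $s_i$, and $0\le q_i\le\min\{1-p_i,\ r_i/4,\ (e^{r_i}-1)p_i\}$.

\section{Construction}
\subsection{Details of the Mean Dynamics}
Consider the stochastic setting with every $\nabla f_i$ bounded and Lipschitz, either method, and either base optimizer. Extend $(i_t)$ to an independent sequence indexed by all integers. Let $\bm U_t(\w)$ be the direction $\bm v_t$ computed from the infinite history $i_t,i_{t-1},\dots$ with every iterate replaced by $\w$. The \emph{mean field} is $\bm H(\w)=\E\bm U_t(\w)$. For a differentiable function $V$, put
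\[
\dot V(\w):=-\langle\nabla V(\w),\bm H(\w)\rangle.
\]
The next lemma transfers inequalities for $\dot V$ to the actual iterates.

\begin{lemma}\label{lem:avg}
(Averaging) Let $\nabla V$ be bounded and Lipschitz, and let $\zeta>0$. There is $c>0$, independent of $\alpha$, $\nu$ and $\w_1$, such that for each $S$ with $\alpha_S\le c$, with probability at least $1-2e^{-c/\alpha_S}$,
\begin{equation}\label{eq:avg}
\Big|V(\w_T)-V(\w_S)-\sum_{t=S}^{T-1}\alpha_t\dot V(\w_t)\Big|\le\zeta\Big(1+\sum_{t=S}^{T-1}\alpha_t\Big)\quad\text{for all }T\ge S.
\end{equation}
\end{lemma}
\begin{proof}
All constants below are deterministic and independent of $\alpha,\nu,\w_1,S$. Since $\epsilon>0$, the vectors $\tg$ and $\bm d$ of each example are bounded Lipschitz functions of $\w$. On histories of such vectors $\A$ is bounded, and for some $\varrho\in(0,1)$,
\begin{equation}\label{eq:memory}
\|\A(\bm z)-\A(\bm z')\|\le C\sum_{j\ge0}\varrho^j\|\bm z_j-\bm z_j'\|.
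\end{equation}
For \textsc{Adam} this holds with $\varrho\ge\max\{\beta_1,\sqrt{\beta_2}\}$, because each denominator is $\epsilon$ plus a weighted Euclidean norm. For $j<t$ we have $\|\w_{t-j}-\w_t\|\le Cj\alpha_{t-j}\le Cj(j+1)\alpha_t$. Hence $\|\bm v_t-\bm U_t(\w_t)\|=O(\alpha_t+\varrho^t)$.

Let $\mathcal F_t$ be generated by $(i_s)_{s<t}$, so that $\w_t$ is $\mathcal F_t$-measurable, and define
\[
F_t(\w)=\sum_{j\ge0}\big\langle\nabla V(\w),\,\E[\bm U_{t+j}(\w)\mid\mathcal F_t]-\bm H(\w)\big\rangle .
\]
Replacing $(i_s)_{s<t}$ by an independent copy and using Eq.~\eqref{eq:memory} shows that the $j$-th term is $O(\varrho^j)$. Each term is also $C$-Lipschitz. Since $\min\{\varrho^j,x\}\le\varrho^{j/2}x^{1/2}$, the functions $F_t$ are uniformly bounded and uniformly $\frac12$-H\"older. By the tower property,
\[
\xi_t=\langle\nabla V(\w_t),\bm U_t(\w_t)-\bm H(\w_t)\rangle+F_{t+1}(\w_t)-F_t(\w_t)
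\]
is a martingale difference, and $|\xi_t|\le C$. For $\alpha_t\le1$, a Taylor expansion gives
\[
V(\w_{t+1})-V(\w_t)-\alpha_t\dot V(\w_t)=-\alpha_t\xi_t+\alpha_t\big(F_{t+1}(\w_{t+1})-F_t(\w_t)\big)+O(\alpha_t^{3/2}+\alpha_t\varrho^t).
\]
Sum over $S\le t<T$. The terms with $F_t$ contribute $O(\alpha_S)$ by summation by parts. The left side of Eq.~\eqref{eq:avg} is therefore at most $|\sum\alpha_t\xi_t|+O(\alpha_S+\sqrt{\alpha_S}\sum\alpha_t)$. The second part is at most $\frac\zeta2(1+\sum\alpha_t)$ when $\alpha_S$ is small.

For the first part, take $\theta=\zeta/(C^2\alpha_S)$. By Hoeffding's lemma and $\alpha_t\le\alpha_S$, both processes $\exp\big(\theta\sum\alpha_t(\pm\xi_t-\zeta/2)\big)$ are supermartingales. By the maximal inequality, each ever exceeds $e^{\theta\zeta/2}$ with probability at most $e^{-\theta\zeta/2}$. Outside these two events, $|\sum\alpha_t\xi_t|\le\frac\zeta2(1+\sum\alpha_t)$ for all $T$.
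\end{proof}

\begin{corollary}\label{cor:drift}
Let $\nabla V$ be bounded and Lipschitz.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Suppose $\dot V\ge c_0>0$ on $\{V\ge V(\w_1)-\zeta_0\}$, where $\zeta_0>0$. There is $c>0$ such that for $\alpha\le c$, with probability at least $1-2e^{-c/\alpha}$, we have $V(\w_T)\ge V(\w_1)-\zeta_0+\frac{c_0}2\sum_{t<T}\alpha_t$ for all $T$.
\item If $\nu>0$, $V\ge0$ and $\sup_{\{V\ge z\}}\dot V<0$ for every $z>0$, then $V(\w_t)\to0$ almost surely.
\item If $\nu>0$, then $\limsup_TV(\w_T)/\sum_{t<T}\alpha_t\le\sup\dot V$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use Eq.~\eqref{eq:avg} with $S=1$ and $\zeta=\min\{\zeta_0,c_0/2\}$, and induct on $T$.

If $\nu>0$, the Borel--Cantelli lemma shows that for each $\zeta$, almost surely, Eq.~\eqref{eq:avg} holds for all large $S$. Since $\sum\alpha_t=\infty$, this gives (c). For (b), fix $z>0$ and choose $\zeta\le z$ with $\dot V\le-2\zeta$ on $\{V\ge z\}$. If $S$ is large and $V(\w_t)\ge z$ for $S\le t<T$, then $V(\w_T)\le V(\w_S)+z-\zeta\sum_{t=S}^{T-1}\alpha_t$. So $V(\w_t)<z$ infinitely often. Each later excursion above $z$ begins at height $z+o(1)$ and stays below $2z+o(1)$. As $z$ is arbitrary, (b) follows.
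\end{proof}

With two examples, the mean field of \textsc{Adam} is a positive diagonal rescaling of the mean of its input.

\begin{lemma}\label{lem:adam}
(Two-point noise) Let $\A$ be \textsc{Adam} with $\beta_2\ge1/2$. Let the scalars $z_0,z_1,\dots$ be independent, each equal to $z'$ or $z''$ with probability $1/2$, and let $M=\max\{|z'|,|z''|\}$. Then
\[
\E\A(z)=P\cdot\frac{z'+z''}2\qquad\text{with}\qquad P\ge\frac1{4(M+\epsilon)}.
\]
If $z'z''<0$, then also $P\le1/\min\{|z'|,|z''|\}$.
\end{lemma}
\begin{proof}
We may assume $M>0$. Put $\omega_j=(1-\beta_2)\beta_2^j\le1/2$ and $c_j=\sum_{l\ne j}\omega_lz_l^2$. The variable $c_j$ is independent of $z_j$, positive almost surely, and has mean at least $M^2/4$. We have $\E\A(z)=(1-\beta_1)\sum_j\beta_1^j\,\E\phi_j(z_j)$, where
\[
\phi_j(x)=\frac{x}{\sqrt v+\epsilon},\qquad \phi_j'(x)=\frac{c_j/\sqrt v+\epsilon}{(\sqrt v+\epsilon)^2},\qquad v=c_j+\omega_jx^2 .
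\]
As $\phi_j$ is odd, $\phi_j(z')+\phi_j(z'')$ equals $z'+z''$ times the average of $\phi_j'$ between $-z''$ and $z'$. So we can take for $P$ an average of the numbers $\E\phi_j'(x)$, with $x$ in this interval. There $v\le M^2$, which gives $\E\phi_j'(x)\ge(M/4+\epsilon)/(M+\epsilon)^2$ and the lower bound. If $z'z''<0$, then $\sqrt v\ge\min\{|z'|,|z''|\}$ on the interval, and $\phi_j'\le1/\sqrt v$ gives the upper bound.
\end{proof}

\subsection{Toy Example}
All our divergence results use the two examples
\begin{equation}\label{eq:data}
\bm x_1=(a,b),\ y_1=+1,\qquad \bm x_2=(k_1a,k_2b),\ y_2=-1,
\end{equation}
with $a,b>0$ and $0<k_1<k_2<1$. They are linearly independent and hence separable. In the coordinates $X=-aw^{(1)}$ and $Y=bw^{(2)}$,
\[
s_1=Y-X,\qquad s_2=k_1X-k_2Y,\qquad k_1s_1+s_2=-(k_2-k_1)Y.
\]
Correct classification requires $X<Y<0$, and $L\to\infty$ if $Y\to+\infty$.

Suppose the base optimizer acts in the mean as $\diag(P_1,P_2)$, and write $(a_1,a_2)=(a,b)$ and $A_j=a_jP_j(k_jp_2-p_1)$. The mean field of WSAM gives
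\begin{equation}\label{eq:XY}
\dot X=\frac a2\big[A_1-a\lambda(q_1-k_1q_2)\big],\qquad
\dot Y=\frac b2\big[b\lambda(q_1-k_2q_2)-A_2\big].
\end{equation}
By Lemma~\ref{lem:adam}, this applies to \textsc{Adam} with $\beta_2\ge1/2$. In that case $A_j$ has the sign of $k_jp_2-p_1$, and
\begin{equation}\label{eq:A}
|A_j|\ge\frac{|k_jp_2-p_1|}{4(\max\{p_1,k_jp_2\}+\epsilon/a_j)},\qquad A_j\le\frac{(k_jp_2-p_1)^+}{p_1}.
\end{equation}

The idea behind the proofs is visible in Eq.~\eqref{eq:XY}. Without the sharpness term, coordinate $j$ is at rest when $p_1=k_jp_2$. Between these two values both $X$ and $Y$ decrease, which is the correct direction. The sharpness term lowers the rest value of coordinate $j$ by $\lambda(q_1-k_jq_2)/P_j$. Because of decoupling, this shift depends on the preconditioner. When $P_2<P_1$ it can reverse the order of the two rest values, and then both $X$ and $Y$ increase between them.

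\section{Theoretical Analysis}
\subsection{Divergence of WSAM}
This subsection concerns logistic regression in the stochastic setting. We first show that weighting, decoupling and preconditioning cause no failure on our data unless the last two are combined.

\begin{theorem}\label{th:fit}
(Convergence on separable data) Let $\gamma\in[0,1)$ and $\rho,\epsilon>0$, and let the data be separable. Each of the following methods fits the data:
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item WSAM with \textsc{SgdM}, if $B$ is a multiple of the identity;
\item Coupled-WSAM with \textsc{SgdM}, for every $B$;
\item Coupled-WSAM with \textsc{Adam}, if $m=2$ and $\beta_2\ge1/2$. This includes \textsc{Adam} itself and SAM with \textsc{Adam}.
\end{enumerate}
\end{theorem}
\begin{proof}
Regard $p_i$ and $q_i$ as functions of $s_i$. For $\theta\ge0$ let
\[
\Psi_\theta(\w)=\frac1m\sum_i\int_{s_i}^\infty\big(p_i(s)+\theta q_i(s)\big)\,ds,\qquad
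\nabla\Psi_\theta=-\frac1m\sum_i(p_i+\theta q_i)y_i\bm x_i .
\]
The gradient is bounded and Lipschitz. The bounds on $q_i$ give $L\le\Psi_\theta\le CL$. Pairing the gradient with a direction of maximal margin and using $p_i=1-e^{-f_i}$, we get
\begin{equation}\label{eq:margin}
\|\nabla\Psi_\theta\|\ge\frac\mu m\sum_ip_i\ge\frac\mu m(1-e^{-L}).
\end{equation}
In case (i), with $B=c\,\mathbb I$, the field $\bm H$ is a positive multiple of $\nabla\Psi_\theta$ for $\theta=c(1-\beta)\lambda$. In the other cases take $\theta=\lambda$. Then $\bm H=(1-\beta)^{-1}B^{-1}\nabla\Psi_\theta$ in case (ii). In case (iii), Lemma~\ref{lem:adam} gives $\bm H=\diag(P_j)\nabla\Psi_\theta$ with the $P_j$ uniformly bounded below. In every case $\dot\Psi_\theta\le-c'\|\nabla\Psi_\theta\|^2$ for some $c'>0$, and Corollary~\ref{cor:drift}(b) applies.
\end{proof}

\begin{theorem}\label{th:adam}
(Divergence with \textsc{Adam}) Let $\gamma\in(0,1)$, $\rho>0$, $\beta_1\in[0,1)$ and $\beta_2\in[1/2,1)$. Suppose
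\[
100\,\epsilon\le a\le\frac1{10\lambda},\qquad b\ge\max\Big\{\frac8\rho,\frac{200}\lambda\Big\}.
\]
On the examples $((a,b),+1)$ and $((a/4,b/2),-1)$, WSAM with \textsc{Adam} diverges from $\w_1=\bm0$ at speed $a/3200$.
\end{theorem}
\begin{proof}
Here $k_1=1/4$, $k_2=1/2$ and $b\ge2000a$. Let $\chi(0)=0$, and let $\chi'$ interpolate the points $(-0.4,1)$, $(0,0)$, $(3,0)$, $(4,-1/2)$ linearly and be constant outside $[-0.4,4]$. Then $\chi(s)\le\min\{0,s+0.2\}$. Put
\[
V=\chi(s_1)-s_2,
\]
so that $V(\bm0)=0$. We work on the set $\{V\ge-0.2\}$. There $s_2\le0.2$, so $p_2\ge0.4$, and also $s_2\le s_1+0.4$.

\emph{Step 1: if $s_1\le4$, then $\dot Y-(\dot X)^+\ge b/40$.} We have $p_1\ge1/56$, so Eq.~\eqref{eq:q} gives $r_1\ge8/(1+56\epsilon/b)\ge7$. Using $\sigma(s_1-r_1)\le e^{s_1-7}$ and $e^{s_1}=(1-p_1)/p_1$, we obtain
\[
q_1=\sigma(s_1)-\sigma(s_1-r_1)\ge(1-56e^{-7})(1-p_1)\ge0.94(1-p_1).
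\]
Also $q_2\le\sigma(s_2)\le e^{0.4}\sigma(s_1)\le1.5(1-p_1)$. Hence $q_1-k_jq_2\ge0.19(1-p_1)$ for both $j$, and Eq.~\eqref{eq:XY} yields
\[
\dot X\le\frac a2A_1,\qquad \dot Y\ge\frac b2\big[38(1-p_1)-A_2\big].
\]
By Eq.~\eqref{eq:A}, $A_j\le56(1/2-p_1)^+\le28(1-p_1)$. If $p_1\le3/4$, this gives $\dot Y\ge b$ and $\dot X\le14a$. If $p_1>3/4$, then $A_1\le0$ and $-A_2\ge1/(16(1+\epsilon/b))\ge1/20$, so $\dot X\le0$ and $\dot Y\ge b/40$.

\emph{Step 2: if $s_1\ge3$, then $\dot X\ge a/200$.} Now $p_1\le1/20\le p_2/8$, so Eq.~\eqref{eq:A} gives
\[
A_1\ge\frac{p_2/8}{p_2+4\epsilon/a}\ge\frac1{8.8}>0.11 .
\]
The claim follows from $a\lambda q_1\le0.1$.

\emph{Step 3: the drift of $V$.} With $\omega=\chi'(s_1)+1/2\ge0$,
\[
\dot V=\omega(\dot Y-\dot X)+\tfrac14\dot X.
\]
If $s_1\le3$, then $\omega\ge1/2$ and $\dot V\ge\omega(\dot Y-(\dot X)^+)\ge b/80$. If $s_1\ge3$, the first term is nonnegative, by Step~1 for $s_1\le4$ and because $\omega=0$ for $s_1\ge4$. Step~2 then gives $\dot V\ge a/800$. So $\dot V\ge a/800$ on all of $\{V\ge-0.2\}$. Since $L\ge-s_2/2\ge V/2$, Corollary~\ref{cor:drift}(a) proves the theorem.
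\end{proof}

One data set serves a wide range of hyperparameters. The choice $a=0.002$, $b=800$ covers all $\gamma\in[0.2,0.98]$, $\rho\ge0.01$, $\epsilon\le2\cdot10^{-5}$, $\beta_1\in[0,1)$ and $\beta_2\in[1/2,1)$. The objective $L+\lambda\tilde L$ of WSAM diverges too, although its infimum is zero. For $\alpha_t=\alpha/\sqrt t$ the loss grows like $\sqrt T$, the largest order possible for bounded updates.

The two features in Theorem~\ref{th:adam} have very different scales, and the perturbation changes $s_1$ by a large amount. A large perturbation is not needed. The next theorem treats data in the unit ball and arbitrarily small $\lambda\rho$, with bounds that match up to absolute constants. We have not optimized the constants.

\begin{theorem}\label{th:margin}
(Critical margin) Consider WSAM with \textsc{Adam} on two examples of norm at most one. Let $\beta_2\ge1/2$, $\epsilon\le10^{-4}$, $\rho\le1$ and $0<\lambda\rho\le1$.
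\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item If $\mu\ge8\lambda\rho$, then WSAM fits the data. For any margin and $\nu>0$, almost surely $\limsup_TL(\w_T)/\sum_{t<T}\alpha_t\le(\lambda\rho)^2/15$.
\item There are such data in $\R^2$ with $\mu\ge10^{-6}\lambda\rho$ on which WSAM diverges from $\bm0$ at speed $10^{-9}(\lambda\rho)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:adam}, $\bm H=\diag(P_j)\nabla L+\lambda\bar{\bm d}$, where $P_j\ge0.249$ and $\|\bar{\bm d}\|\le(q_1+q_2)/2$. Thus
\[
\dot L\le-0.249\|\nabla L\|^2+\lambda\|\bar{\bm d}\|\,\|\nabla L\|.
\]
Suppose $\mu\ge8\lambda\rho$. Then $q_i\le(e^\rho-1)p_i\le1.72\rho p_i$ and Eq.~\eqref{eq:margin} with $\theta=0$ give $\lambda\|\bar{\bm d}\|\le0.215\|\nabla L\|$, so Corollary~\ref{cor:drift}(b) applies. For any margin, $\|\bar{\bm d}\|\le\rho/4$ gives $\dot L\le(\lambda\rho)^2/15$, and Corollary~\ref{cor:drift}(c) applies.

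(ii) Let $\tau=\lambda\rho/100\le0.01$, and use Eq.~\eqref{eq:data} with
\[
a=\tfrac1{200},\qquad b=\sqrt{1-a^2},\qquad k_1=\tfrac{1-\tau}4,\qquad k_2=\tfrac14 .
\]
Then $\|\bm x_1\|=1$ and $\|\bm x_2\|\le1/4$. The margin is at least the distance from the origin to the line through $\bm x_1$ and $-\bm x_2$, which is $|\det(\bm x_1,\bm x_2)|/\|\bm x_1+\bm x_2\|\ge ab\tau/5\ge10^{-6}\lambda\rho$.

Put $k_0=(1-3\tau)/4$ and $\psi(s)=\logit(k_0\sigma(-s))<0$. The derivative $\psi'(s)=-\sigma(s)/(1-k_0\sigma(-s))$ is Lipschitz and lies in $[-1,0]$. Define
\[
\theta=s_1+\psi(s_2)=\logit(k_0p_2)-\logit(p_1),\qquad W=X+\theta=Y+\psi(s_2).
\]
Let $\chi(x)=x$ for $x\le-\tau$. Let $\chi'$ decrease linearly from $1$ to $0$ on $[-\tau,0]$ and vanish afterwards. Put $V=X+\chi(\theta)$. Then $\nabla V$ is bounded and Lipschitz, $V\le W$, and $V(\bm0)=\psi(0)$ because $\psi(0)<-\tau$. We work on $\{V\ge\psi(0)-1\}$.

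\emph{Step 1: $\max\{p_1,p_2\}\ge0.4$.} This is clear if $s_2\le0$. Otherwise $\psi(s_2)\le\psi(0)$, so $Y\ge-1$. Then $k_1s_1\le k_1s_1+s_2=-\tau Y/4\le\tau/4$, which gives $s_1\le0.02$.

\emph{Step 2: if $\theta<0$, then $\dot W\ge\tau$.} Here $p_1>k_0p_2$, so Step~1 gives $p_1\ge1/11$. Eq.~\eqref{eq:A} gives $A_j\le3\tau/(1-3\tau)\le3.1\tau$. Also $q_2\le\rho/16$, so $\lambda k_jq_2\le1.6\tau$. By Eq.~\eqref{eq:XY}, $\dot X\le\tau$.

Suppose $p_1\le1/2$. Then $-s_1\in[-\log10,0]$ and $0.99\rho\le r_1\le1$. Since $\sigma'\ge10/121$ on $[-\log10,1]$, we get $\lambda q_1\ge0.08\lambda\rho=8\tau$, and so $\dot Y\ge\frac b2(6.4b-3.1)\tau\ge\tau$. If instead $p_1>1/2$, then Eq.~\eqref{eq:A} gives $-A_2\ge1/9$, and so $\dot Y\ge\frac b2(\frac19-1.6\tau)\ge\tau$. In both cases $\dot Y\ge\tau\ge\dot X$, and therefore
\[
\dot W=\dot Y+|\psi'(s_2)|\,(k_2\dot Y-k_1\dot X)\ge\tau .
\]

\emph{Step 3: if $\theta>-\tau$, then $\dot X\ge\tau/5000$.} Here $p_1\le e^\tau k_0p_2\le(1-2\tau)p_2/4$, so $p_2\ge0.4$ by Step~1. The claim follows from Eq.~\eqref{eq:XY} and
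\[
A_1\ge\frac{\tau p_2/4}{p_2+4\epsilon/a}\ge\frac\tau{4.8},\qquad a\lambda q_1\le\frac{a\lambda\rho}4=\frac\tau8 .
\]

Steps 2 and 3 give $\dot V=(1-\chi'(\theta))\dot X+\chi'(\theta)\dot W\ge\tau/5000$. Finally, $2L\ge-(k_1s_1+s_2)=\tau Y/4\ge\tau V/4$. Corollary~\ref{cor:drift}(a) gives the speed $\tau^2/80000\ge10^{-9}(\lambda\rho)^2$.
\end{proof}

The randomness of the \textsc{Adam} denominator is not needed either. An arbitrarily weak fixed anisotropy suffices.

\begin{theorem}\label{th:fixed}
(Fixed preconditioners) Let $\gamma\in(0,1)$, $\rho,\epsilon>0$ and $\beta\in[0,1)$. WSAM with \textsc{SgdM} and preconditioner $B$ fits every separable data set if and only if $B$ is a multiple of the identity. For any other $B$, there are two separable examples and a nonempty open set of initial points from which it diverges at a positive speed.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{th:fit}(i). Suppose $B$ is not scalar. After an orthogonal change of variables, $(1-\beta)^{-1}B^{-1}=\diag(P_1,\dots,P_n)$ with $P_1>P_2$. Place the data of Eq.~\eqref{eq:data} in the first two coordinates, with $b=a$, $k_2=1/2$ and $k_1=1/2-\tau$. By Eq.~\eqref{eq:q}, $q_1=q(p_1)$, where
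\[
q(p)=\frac{(e^{r}-1)p(1-p)}{1+(e^{r}-1)p},\qquad r=\frac{2\rho a^2p}{\sqrt2ap+\epsilon}.
\]
As $a\to0$, $q\to0$ in $C^1[0,1]$. Fix $a$ so that $\lambda|q'|<P_2$. Then
\[
F_1(p)=P_1(\tfrac12-p)-\lambda q(p),\qquad F_2(p)=2\lambda q(p)-(P_1+P_2)(\tfrac12-p)
\]
are strictly decreasing and strictly increasing, respectively. Since $F_2(0)<0<F_2(1/2)$, the function $F_2$ has a zero $p^\circ\in(0,1/2)$. At this zero $F_1(p^\circ)=\frac12(P_1-P_2)(\frac12-p^\circ)>0$. Choose $p^\circ<p'<p''<1/2$ with $F_1(p'')>0$.

Let $\tau\to0$ and $s_2\to-\infty$, so that $p_2\to1$ and $q_2\to0$. By Eq.~\eqref{eq:XY}, $\dot X\to\frac{a^2}2F_1(p_1)$ and $\dot Y-\dot X\to\frac{a^2}2F_2(p_1)$, uniformly in $p_1$. So there are $c,R>0$ such that, for all small $\tau$ and all $s_2\le-R$,
\[
\dot X\ge c\ \text{ if }p_1\le p'',\qquad \dot Y-\dot X\ge c\ \text{ if }p_1\ge p'.
\]
Take $\chi\le0$ with a Lipschitz derivative in $[-1/2,0]$, such that $\chi'(s_1)=0$ when $p_1\ge p''$ and $\chi'(s_1)=-1/2$ when $p_1\le p'$. For $V=\chi(s_1)-s_2$,
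\[
\dot V=(\chi'(s_1)+\tfrac12)(\dot Y-\dot X)+\tau\dot X.
\]
On $\{V\ge R\}$ we have $s_2\le-R$. There $\dot V\ge\tau c$ if $p_1\le p''$, and $\dot V\ge c/2-O(\tau)$ otherwise. Fix a small $\tau$. Since $L\ge V/2$, Corollary~\ref{cor:drift}(a) gives divergence from every point of $\{V>R+1\}$. This open set is nonempty because $s_1$ and $s_2$ are independent linear forms.
\end{proof}

\subsection{Regret of WSAM}\label{sec:regret}
We now take ordinary \textsc{SgdM}, the base optimizer in the experiments of \cite{wsam}, with $\alpha_t=\alpha/\sqrt t$. The radii are non-increasing, with $0<\rho_t\le\rho\le D$. Call a sequence of losses with a comparator $\bm u$ \emph{admissible} if every $\ell_t$ is convex with $\eta$-Lipschitz gradient, $G:=\sup_t\|\tg_t\|<\infty$, and $\|\w_t-\bm u\|\le D$ for all $t$. The regret is $R_T=\sum_{t\le T}(\ell_t(\w_t)-\ell_t(\bm u))$. Recall $\kappa=(1-\beta)\lambda$ and the function $\cE$ of Eq.~\eqref{eq:floor}.

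\begin{theorem}\label{th:regret}
(Exact regret floor) Every admissible sequence satisfies
\[
R_T\le C_1\sqrt T+\sum_{t=1}^T\cE(\rho_t),\qquad\text{where}\quad C_1=\frac{D^2}{2\alpha}+2\alpha N^2+ND,\quad N=\frac G{1-\beta}+\lambda\eta\rho .
\]
Conversely, suppose that $\kappa>1$ or that $\rho_t=\rho$ for all $t$. For every $\alpha>0$ and $\zeta\in(0,1)$ there is an admissible sequence in dimension one with
\[
R_T\ge(1-\zeta)\sum_{t=1}^T\cE(\rho_t)-O(\sqrt T).
\]
Its gradient bound $G$ and the implied constant depend on $\zeta$.
\end{theorem}
\begin{proof}
Let $\bm e_t=\bm u-\w_t$ and $\phi_t(\bm x)=\ell_t(\w_t+\bm x)-\ell_t(\w_t)-\langle\tg_t,\bm x\rangle$, and define
\[
\Delta_t=\kappa\langle\bm d_t,\bm e_t\rangle-\phi_t(\bm e_t).
\]
Then $\ell_t(\w_t)-\ell_t(\bm u)=\Delta_t-\langle\tg_t+\kappa\bm d_t,\bm e_t\rangle$.

\emph{Step 1: $|R_T-\sum_{t\le T}\Delta_t|\le C_1\sqrt T$.} Write $\bm m_t=\beta\bm m_{t-1}+\tg_t$ with $\bm m_0=\bm0$. Then $\bm v_t=\bm m_t+\lambda\bm d_t$, both $\bm m_t$ and $\bm v_t$ have norm at most $N$, and
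\begin{equation}\label{eq:mom}
\tg_t+\kappa\bm d_t=(1-\beta)\bm v_t+\beta(\bm m_t-\bm m_{t-1}).
\end{equation}
From $\bm e_{t+1}=\bm e_t+\alpha_t\bm v_t$ we get
\begin{align*}
\sum_{t\le T}\langle\bm v_t,\bm e_t\rangle&=\sum_{t\le T}\frac{\|\bm e_{t+1}\|^2-\|\bm e_t\|^2}{2\alpha_t}-\sum_{t\le T}\frac{\alpha_t}2\|\bm v_t\|^2,\\
\sum_{t\le T}\langle\bm m_t-\bm m_{t-1},\bm e_t\rangle&=\langle\bm m_T,\bm e_T\rangle-\sum_{t<T}\alpha_t\langle\bm m_t,\bm v_t\rangle .
\end{align*}
After summation by parts, the first sum on the right is a difference of two numbers in $[0,D^2/(2\alpha_T)]$. Since $\sum_{t\le T}\alpha_t\le2\alpha\sqrt T$, the two lines are at most $(D^2/(2\alpha)+\alpha N^2)\sqrt T$ and $ND+2\alpha N^2\sqrt T$ in absolute value. The claim follows from Eq.~\eqref{eq:mom}.

\emph{Step 2: $\Delta_t\le\cE(\rho_t)$.} The function $\phi_t$ is convex and $\eta$-smooth, its minimum is $\phi_t(\bm0)=0$, and $\bm d_t=\nabla\phi_t(\bm\delta_t)$. We use two standard consequences \cite[Chapter~5]{beck}: $\phi_t(\bm\delta_t)\ge\|\bm d_t\|^2/(2\eta)$, and the conjugate $\phi_t^*$ is $1/\eta$-strongly convex. The first gives
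\[
\phi_t^*(\bm d_t)=\langle\bm d_t,\bm\delta_t\rangle-\phi_t(\bm\delta_t)\le\rho_t\|\bm d_t\|-\frac{\|\bm d_t\|^2}{2\eta}\le\frac{\eta\rho_t^2}2 .
\]
If $\kappa>1$, then $\|\bm d_t\|\le\eta\rho_t$ gives $\Delta_t\le(\kappa-1)\|\bm d_t\|D+\phi_t^*(\bm d_t)\le\cE(\rho_t)$. If $\kappa\le1$, strong convexity and $\phi_t^*(\bm0)=0$ give
\[
\Delta_t\le\phi_t^*(\kappa\bm d_t)\le\kappa\phi_t^*(\bm d_t)-\frac{\kappa(1-\kappa)}{2\eta}\|\bm d_t\|^2\le\kappa\Big(\rho_t\|\bm d_t\|-\frac{2-\kappa}{2\eta}\|\bm d_t\|^2\Big)\le\cE(\rho_t).
\]

\emph{Step 3: the lower bound.} For $\kappa=0$ take all losses to be zero. For $\kappa>0$ put $\vartheta=1/(2-\min\{\kappa,1\})$, and define convex $\eta$-smooth functions $h_r$ by
\[
h_r(0)=0,\qquad h_r'(x)=\eta\min\big\{(x-(1-\vartheta)r)^+,\ \vartheta r\big\}.
\]
Let $x^\circ=D$ if $\kappa>1$, and $x^\circ=\vartheta\rho$ otherwise. In the first case $h_{\rho_t}(x^\circ)=\eta\rho_tD-\eta\rho_t^2/2$. In the second case $\rho_t=\rho$ and $h_\rho(x^\circ)=\eta(\kappa\vartheta\rho)^2/2$. In both cases
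\begin{equation}\label{eq:tight}
\kappa\eta\vartheta\rho_t\,x^\circ-h_{\rho_t}(x^\circ)=\cE(\rho_t).
\end{equation}

Fix a large integer $K$, and then a large $t_0$. Start at $w_1=0$ and let $\ell_t=0$ for $t<t_0$. Split the later rounds into blocks of length $K+1$. In the first $K$ rounds of a block use
\[
\ell_t(w)=Kw+h_{\rho_t}(w-w_t).
\]
In these rounds $\tilde g_t=K$ and $d_t=h'_{\rho_t}(\rho_tK/(K+\epsilon))=\eta\vartheta\rho_t-O(\rho_t/K)$. In the last round use the linear loss whose slope makes the sum of $\tilde g_t+\kappa d_t$ over the block zero. In that round $d_t=0$ and $\Delta_t=0$. The algorithm is deterministic, so this sequence can be fixed in advance.

The gradients and the partial sums of $\tilde g_t+\kappa d_t$ are bounded by $K(K+\kappa\eta\rho)$. By Eq.~\eqref{eq:mom}, the partial sums of $v_t$ are bounded independently of $t_0$. Summation by parts gives $\sup_t|w_t|\le C_K\alpha_{t_0}$, which is at most $1/K$ for large $t_0$.

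Take $u=x^\circ-1/K$. Then $e_t\in[x^\circ-2/K,x^\circ]$, so the sequence is admissible. As $h_{\rho_t}$ is $\eta\rho_t$-Lipschitz, Eq.~\eqref{eq:tight} gives $\Delta_t\ge\cE(\rho_t)-O(\rho_t/K)$ in the first $K$ rounds of each block. Under either hypothesis $\cE(\rho_t)/\rho_t$ is bounded away from zero, so $\Delta_t\ge(1-O(1/K))\cE(\rho_t)$ in these rounds. Since $\cE(\rho_t)$ is non-increasing, the last rounds of the blocks carry at most a fraction $1/(K+1)$ of $\sum_{t\le T}\cE(\rho_t)$. The rounds before $t_0$ carry a constant amount. Step~1 now gives the lower bound for large $K$.
\end{proof}

\begin{corollary}\label{cor:regret}
For a constant radius, the supremum of $\limsup_TR_T/T$ over admissible sequences is $\cE(\rho)$. For $\gamma\le1/(2-\beta)$, the radii $\rho_t=\rho t^{-1/4}$ give $R_T=O(\sqrt T)$ on every admissible sequence. For $\gamma>1/(2-\beta)$, such a guarantee holds if and only if $\sum_{t\le T}\rho_t=O(\sqrt T)$.
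\end{corollary}
\begin{proof}
The condition $\kappa\le1$ is equivalent to $\gamma\le1/(2-\beta)$, and it gives $\cE(\rho_t)\le\eta\rho_t^2/2$. For $\kappa>1$ we have $(\kappa-1)\eta D\rho_t\le\cE(\rho_t)\le\kappa\eta D\rho_t$. All claims now follow from Theorem~\ref{th:regret}.
\end{proof}

Above the critical weight, the exponent in the schedule $\rho_t=\rho/\sqrt t$ of \cite{wsam} is thus optimal. This remains true if, as in \cite{wsam}, the comparator must minimize $\sum_{t\le T}\ell_t$. Add $\frac\eta2((|w|-2D)^+)^2$ to every loss in Step~3. For $K\ge1/D$ this changes neither the run nor the smoothness constant. The summed loss then has a minimizer whose norm is bounded uniformly in $T$, and the regret against it is at least the regret against $u$.

The floor does not require an adversarial order of the losses.

\begin{theorem}\label{th:iid}
(Floor in stochastic settings) Let $\kappa>0$, $\rho_t=\rho$ and $\zeta>0$. There are finitely many convex, $\eta$-smooth, Lipschitz losses on $\R$, and points $w_1,u$, such that in the stochastic setting, with probability tending to one as $\alpha\to0$,
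\[
|w_t-u|\le D\quad\text{and}\quad L(w_t)-L(u)\ge\cE(\rho)-\zeta\qquad\text{for all }t.
\]
\end{theorem}
\begin{proof}
Keep $\vartheta$, $h_\rho$ and $x^\circ$ from the previous proof. Take a small $z\in(0,\vartheta\rho/4)$ and put $g=\kappa\eta(\vartheta\rho-2z)$. Use the $K$ losses
\[
f_i(w)=h_\rho(w)+Kw\quad(i<K),\qquad f_K(w)=h_\rho(w)-K(K-1+g)w,
\]
whose mean is $L(w)=h_\rho(w)-gw$. Uniformly on $[-4z,0]$,
\[
(1-\beta)H(w)=-g+\kappa h_\rho'(w+\rho)+O(1/K)=\kappa\eta(w+2z)+O(1/K).
\]
For large $K$ there is thus $c_0>0$ with $H\ge c_0$ on $[-z,0]$ and $H\le-c_0$ on $[-4z,-3z]$.

Start at $w_1=-2z$, and apply Lemma~\ref{lem:avg} to $V(w)=w$ with tolerance $\min\{c_0,z/2\}$. Eq.~\eqref{eq:avg} holds for all $S$ at once with probability at least $1-2\sum_Se^{-c\sqrt S/\alpha}$, which tends to one. For small $\alpha$ every step is shorter than $z/2$. An excursion above $-z$ then begins below $-z/2$, and by Eq.~\eqref{eq:avg} and induction it never passes $0$. In the same way, the iterates never fall below $-4z$. With $u=x^\circ-4z$ we have $0\le u-w_t\le D$, and Eq.~\eqref{eq:tight} gives
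\[
L(w_t)-L(u)=g(u-w_t)-h_\rho(u)\ge\cE(\rho)-O(z).
\]
Choosing $z$ small proves the theorem.
\end{proof}

For the momentum $\beta=0.9$ used in \cite{wsam}, the critical weight is $10/11\approx0.91$. The tuned weights reported there range from $0.82$ to $0.94$, so they fall on both sides of it.

\section{Conclusion}
We have determined the cost of the two ingredients that distinguish WSAM from SAM. With \textsc{SgdM}, bounded gradients and bounded iterates, a constant radius leaves a worst-case average regret of exactly $\cE(\rho)$ on smooth convex losses. This floor passes from quadratic to linear order in $\rho$ at $\gamma=1/(2-\beta)$. With \textsc{Adam}, or with any fixed non-scalar preconditioner, decoupling can send the logistic loss on two separable examples to infinity, while the coupled method converges on the same data. The guarantees of \cite{wsam} for \textsc{Sgd} therefore do not extend to its full framework. Our divergence theorems assume one example per step and small step sizes. The behavior at larger batch sizes, and how often the effect arises in neural networks, remain open.

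\end{document}
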